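# Sharp Read-Length Thresholds for Learning a Sequence from Noisy Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a long sequence from short fragments at unknown positions is a basic unsupervised learning task. In multi-segment reconstruction, the sequence is a cyclic signal of length $d$, and each fragment is a window of length $m$ corrupted by Gaussian noise of variance $\sigma^2$. The sample complexity at high noise is known when a fragment covers the whole signal, but the question has remained open for short fragments. In this paper, we determine the fragment length at which order $\sigma^{2r}$ observations suffice for a generic signal, for every $r$ and to within two entries. If the distribution of the positions is unknown, the threshold is given by $\binom{m+r}{m}\ge 2d$. If it is uniform, the threshold is given by $r\ge3$ and $\binom{m+r-1}{m}\ge d$, and this criterion is exact for recovery up to a finite list.

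## 1 Introduction

Many objects can be measured only in pieces. A sequencer returns short stretches of a genome, and an imaging device may see only a small part of a specimen. The position of each piece, which we call a *read*, is usually not recorded. At low noise, the object can be assembled by matching overlaps. At high noise, overlaps cannot be recognized, and the object has to be learned from statistics of the whole collection.

Zehni, Do and Zhao [1] formalized this task as *multi-segment reconstruction*. Each read is a noisy window of length $m$ from a cyclic signal of length $d$. The reads therefore follow a mixture of $d$ Gaussians in $\mathbb R^m$ whose means overlap. Estimating moments of order $r$ takes about $\sigma^{2r}$ reads, so the cost of learning is governed by the lowest order that determines the signal.

For $m=d$, the problem is multi-reference alignment. Its generic sample complexity is $\sigma^6$ for uniform positions [3] and $\sigma^4$ for a generic distribution of positions [4]. For short reads, experiments show that recovery fails below a threshold length [1], and the moments may supply fewer equations than there are unknowns [2]. To our knowledge, the location of the threshold has not been established for any order of moments. The equation count alone does not settle it, because the equations may be dependent, and independent polynomial equations may have many solutions.

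In this paper, we prove that the count is essentially correct for all read lengths and all orders. Our contributions are the following:

- We characterize exactly when the moments determine a generic signal up to a finite list under uniform positions. For an unknown position distribution, we locate this threshold to within one entry of read length.
- We show that one more entry per read, or one more order of moments, turns a finite list into a unique signal.
- We derive the resulting sample complexity. In particular, the rates $\sigma^4$ and $\sigma^6$ of full-length reads persist down to lengths $2\sqrt d+O(1)$ and $\sqrt{2d}+O(1)$, respectively, and no further. The threshold for the three-moment method of [1] is $(12d)^{1/3}+O(1)$.

## 2 Background and Related Works

For noiseless strings, the ambiguity left by the multiset of windows was described by Ukkonen [7] and Pevzner [8]. Motahari, Bresler and Tse [9] found the critical read length for random strings. These works have access to the individual windows, whereas high noise leaves access only to a few polynomial averages of them.

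The link between moments and sample complexity was developed for multi-reference alignment [3, 4, 6] and for general orbit recovery [5]. We take the notion of list recovery, and its reduction to the rank of a Jacobian, from Bandeira et al. [5]. That rank can be computed for any given dimensions, and our task is to establish it for all of them. Multi-target detection [10, 11] also involves unknown positions, but its recovery guarantees use correlations that extend across the whole signal.

Another approach is to learn the $d$ windows as unrelated mixture components and assemble them afterwards. The moment thresholds for generic point masses follow from the Alexander–Hirschowitz theorem [12]. Overlapping windows are not generic points, however, and this approach has $(m+1)d$ unknowns. At order three, its equation count already requires $m$ of order $\sqrt d$, compared with our $d^{1/3}$.

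Our proofs adapt three known ideas. The first is the Casoratian criterion of difference algebra [16]. The second comes from secant varieties, where tangent spaces are constant along fibers [13] and a rank defect can be amplified by adding components [14]. We amplify a defect by translating it along the signal. The third comes from the identifiability of differential equations, where one extra derivative leads from local to global information [15]. We construct vector fields for which the extra derivative costs one entry of read length or one order of moments.

## 3 Moments of reads

Indices of a signal $x\in\mathbb R^d$ are taken modulo $d$, and $w_s=(x_s,\dots,x_{s+m-1})$ denotes its window at position $s$. Throughout, $2\le m\le d$ and $r\ge1$. We also assume $d\ge13$, which avoids a few small cases.

**Problem Definition.** We observe $n$ independent copies of
$$Y=w_S+\sigma G,$$
where $\sigma\ge1$ is known, $G\sim\mathcal N(0,I_m)$, and $S$ is an independent, unobserved position with $\Pr(S=s)=p_s>0$. In the *uniform model*, $p_s=1/d$ and the parameter is $\theta=x$. In the *free model*, which is the model of [1], the parameter is $\theta=(x,p)$. The goal is to estimate $\theta$ up to a cyclic shift, which acts on $x$ and $p$ together.

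Let $\mathcal P_{m,r}$ be the space of complex polynomials of degree at most $r$ in $z_0,\dots,z_{m-1}$. The moments of order at most $r$ are
$$M_f(\theta)=\sum_s p_s f(w_s),\qquad f\in\mathcal P_{m,r}.$$
The *fiber* of $\theta$ is the set of all complex parameters with the same moments. A property holds for *generic* $\theta$ if it holds outside a proper algebraic subset of the parameter space. In particular, it then holds for almost every real parameter.

We call $(m,r)$ **list-identifying** if the fiber of a generic $\theta$ is finite. We call it **identifying** if this fiber consists exactly of the cyclic shifts of $\theta$. Both properties are preserved when $m$ or $r$ increases.

### 3.1 Counting equations gives the right read length

In the uniform model, translating a monomial within the window does not change its moment. The nonconstant moments are thus indexed by the $\binom{m+r-1}{m}$ monomials divisible by $z_0$. Our first result says that, from order three onwards, their number is the only obstruction.

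**Theorem 3.1.** *In the uniform model, $(m,r)$ is list-identifying if and only if*
$$r\ge3\quad\text{and}\quad\binom{m+r-1}{m}\ge d.\tag{1}$$

*Proof.* See Appendix A.1. ∎

In the free model, there are $2d$ unknowns and $\binom{m+r}{m}$ equations, including $\sum_s p_s=1$.

**Theorem 3.2.** *In the free model, a list-identifying pair must satisfy*
$$\binom{m+r}{m}\ge2d.\tag{2}$$
*Conversely, $(m,r)$ is list-identifying whenever $\binom{m+r}{m}\ge2d+m-1$.*

*Proof.* See Appendix A.1. ∎

Both proofs cut the cycle by sending one entry of the signal to infinity. The Jacobian columns near the cut then converge to a fixed subspace. The remaining columns are translates of one another, and this symmetry forces their independence.

### 3.2 From a finite list to a unique signal

A finite fiber can still be large. The next result shows that a minimal amount of further information removes all spurious solutions.

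**Theorem 3.3.** *In either model, suppose that $(m,r)$ is list-identifying. Then $(m,r+1)$ is identifying. If $m<d$, then $(m+1,r)$ is identifying as well.*

*Proof.* See Appendix A.1. ∎

The second statement matters most for learning, since it gives uniqueness without raising the power of $\sigma$.

### 3.3 Sample complexity

We fix $d$, $m$ and $\theta$, and let $\sigma\to\infty$. The sample complexity is said to be $\sigma^{2r}$ if generic signals can be estimated consistently when $n/\sigma^{2r}\to\infty$, but not when $n/\sigma^{2r}\to0$. The following proposition adapts the arguments of [5, 6].

**Proposition 3.4.** *The following hold in either model.*

1. *If $(m,r)$ is identifying and $n/\sigma^{2r}\to\infty$, some estimator has error $O_P(\sigma^r/\sqrt n)$, up to a shift, at generic $\theta$. If $(m,r)$ is list-identifying, the same holds for the best member of an estimated list of bounded size.*
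2. *If $(m,r)$ is not list-identifying and $n=o(\sigma^{2r+2})$, no estimator of $x$ up to a shift is consistent throughout a nonempty open set of parameters. This remains true for lists of bounded size.*

*Proof.* See Appendix A.1. ∎

We say that $(m,r)$ *passes the count* if it satisfies (1) in the uniform model, or (2) in the free model. Let $m_0(r)$ be the least $m\in[2,d]$ that passes, with $m_0(r)=\infty$ if there is none. Let $r_0(m)$ be the least $r$ that passes. Set $\kappa=1$ in the uniform model and $\kappa=2$ in the free model.

**Corollary 3.5.** *The pair $(m,r)$ is identifying if $m\ge m_0(r)+\kappa$ or $r\ge r_0(m)+\kappa$. For $r\ge2$, the sample complexity is exactly $\sigma^{2r}$ whenever*
$$m_0(r)+\kappa\le m<m_0(r-1).$$
*For every $m$, it lies between $\sigma^{2r_0(m)}$ and $\sigma^{2(r_0(m)+\kappa)}$. In the uniform model, the sample complexity of list recovery is exactly $\sigma^{2r_0(m)}$ for every $m$.*

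*Proof.* See Appendix A.1. ∎

For fixed $r$ and large $d$, the threshold is $(2\,r!\,d)^{1/r}+O(1)$ in the free model ($r\ge2$) and $((r-1)!\,d)^{1/(r-1)}+O(1)$ in the uniform model ($r\ge3$).

## 4 Numerical Thresholds

Table 1 evaluates the bounds of Theorems 3.1–3.3. In an entry $a$–$b$, recovery at the stated rate is impossible for $m<a$, and unique recovery is possible for $m\ge b$.

**Table 1:** Critical read lengths.

| $d$ | Free, $\sigma^4$ | Free, $\sigma^6$ | Free, $\sigma^8$ | Uniform, $\sigma^6$ | Uniform, $\sigma^8$ |
|---|---|---|---|---|---|
| $60$ | 14–16 | 7–9 | 5–6 | 10–11 | 6–7 |
| $10^3$ | 62–64 | 21–22 | 13–14 | 44–45 | 17–18 |
| $10^6$ | 1999–2001 | 227–228 | 81–82 | 1413–1414 | 180–181 |

A generic position distribution permits much shorter reads than the uniform one, even though it must be learned along with the signal.

## 5 Conclusion

We have shown that the read length needed for multi-segment reconstruction is given, to within two entries, by comparing the number of moments with the number of unknowns. This describes the high-noise sample complexity over the whole range from reads of length two to multi-reference alignment.

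### Limitations

We do not decide list recovery in the free model when $2d\le\binom{m+r}{m}<2d+m-1$. We also do not decide when the extra entry or order in Theorem 3.3 is necessary. The results concern generic real signals, and the constants depend on $d$, $m$ and $\theta$. Our estimator is not claimed to run in polynomial time.

## References

[1] M. Zehni, M. N. Do, Z. Zhao. Multi-segment reconstruction using invariant features. *ICASSP*, 2018. arXiv:1802.08950.

[2] M. Zehni, Z. Zhao. MSR-GAN: Multi-segment reconstruction via adversarial learning. *ICASSP*, 2021. arXiv:2102.09494.

[3] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, A. Singer. The sample complexity of multi-reference alignment. *SIAM J. Math. Data Sci.*, 2019.

[4] E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon, A. Singer. Multireference alignment is easier with an aperiodic translation distribution. *IEEE Trans. Inf. Theory*, 2019.

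[5] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.

[6] A. S. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2020.

[7] E. Ukkonen. Approximate string-matching with $q$-grams and maximal matches. *Theoret. Comput. Sci.*, 1992.

[8] P. A. Pevzner. DNA physical mapping and alternating Eulerian cycles in colored graphs. *Algorithmica*, 1995.

[9] A. S. Motahari, G. Bresler, D. Tse. Information theory of DNA shotgun sequencing. *IEEE Trans. Inf. Theory*, 2013.

[10] T. Bendory, N. Boumal, W. Leeb, E. Levin, A. Singer. Multi-target detection with application to cryo-electron microscopy. *Inverse Problems*, 2019.

[11] K. Abraham, A. Balanov, T. Bendory, C. Esteve-Yagüe. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775, 2025.

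[12] J. Alexander, A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.

[13] L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 2002.

[14] A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. Preprint, 2023.

[15] H. Hong, A. Ovchinnikov, G. Pogudin, C. Yap. Global identifiability of differential models. *Comm. Pure Appl. Math.*, 2020.

[16] R. M. Cohn. *Difference Algebra*. Interscience, 1965.

[17] T. Bendory, N. Boumal, C. Ma, Z. Zhao, A. Singer. Bispectrum inversion with application to multireference alignment. *IEEE Trans. Signal Process.*, 2018.

## A Appendix

### A.1 Theoretical Analysis

We use the standard Jacobian criterion. For a polynomial map $M$ on a complex affine space of dimension $q$, the following are equivalent:

- the fiber of a generic point is finite;
- the Jacobian has rank $q$ at some point, and hence at a generic point;
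- every coordinate is algebraic over the field $\mathbb C(M)$ generated by the components of $M$.

In the free model, the moments are linear in $p$ and include $\sum_s p_s$. Both identification properties are therefore unchanged if we drop the normalization of $p$. We do so when proving Theorems 3.2 and 3.3.

We view the columns of the Jacobian as linear functionals of $f$:
$$a_s(f)=\frac{\partial M_f}{\partial p_s}=f(w_s),\qquad e_t(f)=\frac{\partial M_f}{\partial x_t}=\sum_{j=0}^{m-1}p_{t-j}\,\partial_jf(w_{t-j}),\tag{3}$$
where $\partial_j=\partial/\partial z_j$. We write $[z^\alpha]$ for the functional that extracts the coefficient of $z^\alpha$. Rank is lower semicontinuous. Hence we may bound the generic rank from below by applying invertible column operations and passing to a limit.

The first two lemmas concern an infinite signal. Let $\mathbb K=\mathbb C(x_t,p_t:t\in\mathbb Z)$, and let $\tau$ be the automorphism that increases every index by one. Its fixed field is $\mathbb C$, because a rational function involves only finitely many variables. Formula (3) makes sense over $\mathbb K$, with $\tau a_s=a_{s+1}$ and $\tau e_t=e_{t+1}$.

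**Lemma A.1 (Casoratian criterion).** *If the entries of $v\in\mathbb K^N$ are linearly independent over $\mathbb C$, then $v,\tau v,\dots,\tau^{N-1}v$ are linearly independent over $\mathbb K$.*

*Proof.* Otherwise, $\tau^kv$ belongs to $W=\operatorname{span}_{\mathbb K}(v,\dots,\tau^{k-1}v)$ for some $k<N$. Then $\tau W\subseteq W$, and equality follows by comparing dimensions. The reduced row echelon basis of $W$ is unique, so it is fixed by $\tau$ and has entries in $\mathbb C$. Since $\dim W<N$, a nonzero vector in $\mathbb C^N$ annihilates $W$. It annihilates $v$, which is a contradiction. ∎

**Lemma A.2.** *Let $V\subseteq\mathcal P_{m,r}$ be a subspace with $\dim V\ge2\ell$. For generic $x_1,\dots,x_{\ell+m-1}$ and $p_1,\dots,p_\ell$, the functionals $a_s$ ($1\le s\le\ell$) and $e_t$ ($m\le t\le\ell$) are linearly independent on $V$.*

*Proof.* Suppose that they satisfy a nontrivial relation on $V$ with coefficients in $\mathbb K$. Lemma A.1, applied to the values of $a_1$ on a basis of $V$, shows that the $a_s$ are independent. Hence some $e_t$ has a nonzero coefficient. Let $t_*$ be the largest such index, so that $m\le t_*\le\ell$.

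Put $L=\ell+m-1$. Applying $\tau^i$ for $0\le i<m$ gives $m$ relations among
$$a_1,\dots,a_L,\ e_m,\dots,e_L.\tag{4}$$
Their coefficients on $e_{t_*},\dots,e_{t_*+m-1}$ form a triangular matrix with nonzero diagonal. Assign generic complex values to all the variables involved, so that the coefficients are defined, this matrix is invertible, and the family (4) has its maximal rank on $V$.

Now let only $p_1,\dots,p_L$ and $x_m,\dots,x_L$ vary, and consider the map
$$\Phi=\sum_{s=1}^Lp_sa_s\in V^*.$$
Its partial derivatives are exactly the functionals (4). Its rank is constant near the chosen point, and the $m$ independent relations bound this rank by
$$L+(L-m+1)-m=2\ell-1.$$

By the constant rank theorem, the local image of $\Phi$ and the local fiber $F$ through the chosen point are complex manifolds. The tangent space of $F$ is $\ker d\Phi$. At every point of $F$, the image of $d\Phi$ is the same space $T$, namely the tangent space of the local image at the point $\Phi(F)$.

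Since $\dim T<\dim V$, some nonzero $f\in V$ is annihilated by $T$. The functional $a_{t_*}$ is a partial derivative of $\Phi$, so $f(w_{t_*})=0$ everywhere on $F$. On the other hand, the triangular matrix shows that $\ker d\Phi$ projects onto the coordinates $x_{t_*},\dots,x_{t_*+m-1}$. Thus $w_{t_*}:F\to\mathbb C^m$ is a submersion at the chosen point, and its image contains an open set. This forces $f=0$, a contradiction. ∎

We return to cyclic signals. In the sufficiency parts of the next two proofs, we may assume $d\ge2m-1$. Indeed, if this fails, we replace $m$ by the smaller length $m'=\lceil d/2\rceil\ge7$. Then $d\ge2m'-1$, and the required count holds in both models because
$$\binom{m'+2}{2}\ge5m'-1\ge2d+m'-1.$$

**Theorem 3.1 (restated).** *In the uniform model, $(m,r)$ is list-identifying if and only if (1) holds.*

*Proof.* We rescale so that every $p_s=1$. Let $U$ be the span of the monomials in $\mathcal P_{m,r}$ that are divisible by $z_0$. Every nonconstant monomial has the same moment as one in $U$, so the Jacobian has rank at most $\dim U=\binom{m+r-1}{m}$. For $r\le2$, all moments are functions of $\sum_sx_s$ and of $\sum_sx_sx_{s+j}$ with $0\le j\le\lfloor d/2\rfloor$. These are fewer than $d$ functions. This proves necessity.

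Assume (1) and $d\ge2m-1$. Set $x_0=\lambda\to\infty$ and keep the other entries fixed. For $1\le j<m$, we have the following limits on $U$:
$$\lambda^{1-r}e_0\to r[z_0^r],\qquad\lambda^{1-r}e_j\to[z_0^{r-1}z_j],\qquad\lambda^{1-r}e_{-j}\to[z_0z_j^{r-1}].$$
To see this, note that $\lambda^{1-r}e_t(f)$ tends, for $t\ne0$, to the coefficient of $x_0^{r-1}x_t$ in $M_f$. Only the displayed monomial of $U$ contributes to it, since $d-j\ge m$.

These $2m-1$ monomials are distinct because $r\ge3$. Let $V$ be the span of the other monomials of $U$. The limits above form a basis of the annihilator of $V$ in $U^*$, and $\dim V\ge d-2m+1$.

It remains to show that $e_m,\dots,e_{d-m}$ are independent on $V$. They involve only $x_1,\dots,x_{d-1}$ and coincide with the corresponding functionals of the infinite signal. For a monomial $f=z^\alpha\in U$,
$$x_m\,e_m(f)=\sum_j\alpha_jf(w_{m-j})$$
is a nonzero combination of translates of $f$. Distinct monomials of $U$ are not translates of each other, so $f\mapsto e_m(f)$ is injective on $V$. Lemma A.1 now shows that the $d-2m+1$ consecutive translates $e_m,\dots,e_{d-m}$ are generically independent on $V$. The Jacobian therefore has rank $d$. ∎

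**Theorem 3.2 (restated).** *In the free model, (2) is necessary and $\binom{m+r}{m}\ge2d+m-1$ is sufficient for $(m,r)$ to be list-identifying.*

*Proof.* Necessity follows from the size of the Jacobian. The sufficient condition forces $r\ge2$, and we may assume $d\ge2m-1$.

Divide the columns into two groups. The *interior* columns are $a_s$ for $1\le s\le d-m$ and $e_t$ for $m\le t\le d-m$. They do not involve $x_0$, $p_0$ or $p_{1-m}$. The *boundary* columns are the remaining $3m-1$, namely $a_{-j}$ for $0\le j<m$ and $e_t$ for $|t|<m$.

First set $p_0=\eta^{-2}$ and $p_{1-m}=\eta^{-1}$, and let $\eta\to0$. The columns $e_{1-m},\dots,e_{-1}$ do not involve $p_0$, since $d\ge2m-1$. Hence
$$\eta^2e_j(f)\to b_j(f):=\partial_jf(w_0)\qquad(0\le j\le m-1),$$
$$\eta\,e_{1-m+j}(f)\to b'_j(f):=\partial_jf(w_{1-m})\qquad(0\le j\le m-2).$$

Next set $x_0=\lambda\to\infty$. Replace $b_0$ by $ra_0-\sum_{j=0}^{m-1}x_jb_j$, which is an invertible operation for $\lambda\ne0$. By Euler's identity, this functional multiplies the degree-$k$ part of $f$ by $r-k$ and evaluates the result at $w_0$. We obtain
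$$\begin{aligned}
\lambda^{-r}a_{-j}&\to[z_j^r]&&(0\le j\le m-1),\\
\lambda^{1-r}\Big(ra_0-\sum_jx_jb_j\Big)&\to[z_0^{r-1}],\\
\lambda^{1-r}b_j&\to[z_0^{r-1}z_j]&&(1\le j\le m-1),\\
\lambda^{1-r}b'_j&\to[z_{m-1}^{r-1}z_j]&&(0\le j\le m-2).
\end{aligned}$$

For $r\ge3$, these are $3m-1$ distinct monomials. For $r=2$, the only repetition is $z_0z_{m-1}$, which arises from both $b_{m-1}$ and $b'_0$. In that case, we replace $b_{m-1}$ by $b_{m-1}-b'_0$ and do not rescale it. The terms containing $\lambda$ cancel. What remains is $[z_{m-1}]-[z_0]$ plus a combination of functionals of the forms $[z_0z_j]$ and $[z_{m-1}z_j]$. Modulo the other limits, this equals $[z_{m-1}]$.

In both cases, the limiting boundary columns span the coefficient functionals of a fixed set of $3m-1$ monomials. Let $V$ be the span of all other monomials in $\mathcal P_{m,r}$. It does not depend on the remaining parameters, and
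$$\dim V=\binom{m+r}{m}-(3m-1)\ge2(d-m).$$
By Lemma A.2 with $\ell=d-m$, the interior columns are generically independent on $V$. The limiting boundary columns form a basis of the annihilator of $V$. All $2d$ columns are therefore independent. ∎

We next prepare the passage to uniqueness.

**Lemma A.3.** *Let $\mathcal A\subseteq\mathcal B$ be finite-dimensional spaces of polynomials on $\mathbb C^q$, and suppose that the Jacobian of $\mathcal A$ has generic rank $q$. Let $\Delta$ be a polynomial vector field with $\Delta\mathcal A\subseteq\mathcal B$. Fix an integer $K$ and a proper algebraic set $Z\subset\mathbb C^q$. For generic $\theta$, every $\theta'$ that agrees with $\theta$ on all functions in $\mathcal B$ lies outside $Z$ and satisfies*
$$(\Delta^kg)(\theta')=(\Delta^kg)(\theta)\qquad\text{for all }g\in\mathcal B\text{ and }0\le k\le K.$$

*Proof.* Let $\mathbb F_0\subseteq\mathbb F$ be the fields generated over $\mathbb C$ by $\mathcal A$ and $\mathcal B$. The quotient rule gives $\Delta\mathbb F_0\subseteq\mathbb F$. Every $g\in\mathbb F$ is algebraic over $\mathbb F_0$. Let $Q(X)=\sum_ic_iX^i$ be its minimal polynomial. Then $Q'(g)\ne0$, and differentiating $Q(g)=0$ gives
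$$\Delta g=-\frac{\sum_i(\Delta c_i)g^i}{Q'(g)}\in\mathbb F.$$
Thus $\mathbb F$ is closed under $\Delta$.

Let $M$ be the map given by a basis of $\mathcal B$. For $g$ in this basis and $k\le K$, we get a polynomial identity $R(M)\,\Delta^kg=P(M)$ with $R(M)\not\equiv0$. These finitely many denominators are nonzero at a generic $\theta$, which proves the claimed equalities.

Finally, the image of $M$ has dimension $q$, while the Zariski closure of $M(Z)$ has smaller dimension. The preimage of that closure is a proper algebraic set, and the fiber of any point outside it avoids $Z$. ∎

For $c\in\mathbb C^d$, let $C(c)$ be the circulant matrix with $(C(c)x)_k=\sum_sc_sx_{s+k}$. Powers of vectors are taken entrywise.

**Lemma A.4.** *For generic $x$, the only solutions of $\sum_sc_s=1$ and $(C(c)x)^2=C(c)x^2$ are the $d$ coordinate vectors.*

*Proof.* The coordinate vectors are solutions for every $x$. Consider the homogeneous system
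$$(C(c)x)^2=\Big(\sum_sc_s\Big)C(c)x^2$$
in projective space. At $x^\circ=(1,0,\dots,0)$, it reads $c_k^2=c_k\sum_sc_s$ for all $k$. Every nonzero entry then equals the sum of all entries, so the projective solutions are exactly the coordinate points.

By compactness of projective space, all solutions for $x$ near $x^\circ$ lie near these points. Normalize them by $\sum_sc_s=1$. At $x^\circ$ and a coordinate vector $c$, the Jacobian of $(C(c)x)^2-C(c)x^2$ with respect to $c$ is invertible, since up to a permutation it is $\operatorname{diag}(2c_k-1)$. By the implicit function theorem, there is only one solution near each coordinate vector, and it is that vector.

The set of $x$ admitting any further solution is constructible by Chevalley's theorem. It misses a Euclidean neighborhood of $x^\circ$, so it lies in a proper algebraic set. ∎

**Theorem 3.3 (restated).** *If $(m,r)$ is list-identifying, then $(m,r+1)$ is identifying, and so is $(m+1,r)$ when $m<d$.*

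*Proof.* By the necessity statements above, $r\ge2$ in the free model and $r\ge3$ in the uniform model. We apply Lemma A.3 with $\mathcal A$ the moments of $(m,r)$, with $\mathcal B$ those of the enlarged pair, and with $K=d^3$.

Let $\theta$ be generic and let $\theta'$ lie in its fiber. By a suitable choice of $Z$, each of $x$ and $x'$ has distinct nonzero entries and nonzero Fourier coefficients. In the free model, we also arrange that $p$ and $p'$ have nonzero entries and that $C(p)$ and $C(p')$ are invertible.

*(i) Free model, one more entry.* Take $\Delta=\sum_sp_{s-1}\,\partial/\partial p_s$. Then $\Delta M_f=\sum_sp_sf(w_{s+1})$, which is a moment of reads of length $m+1$. Iterating with $f=1,z_0,z_0^2$ gives
$$C(p)x^i=C(p')(x')^i\qquad(i=0,1,2).$$
Write the circulant matrix $C(p')^{-1}C(p)$ as $C(c)$. The three identities imply $\sum_sc_s=1$, $x'=C(c)x$ and $(C(c)x)^2=C(c)x^2$. By Lemma A.4, $c$ is a coordinate vector. Hence $x'_s=x_{s+k}$ and $p'_s=p_{s+k}$ for some $k$ and all $s$.

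*(ii) Free model, one more order.* Take $\Delta=\sum_sx_sp_s\,\partial/\partial p_s$, so that $\Delta M_f=M_{z_0f}$. The two parameters then agree on $\sum_sp_sx_s^k$ and $\sum_sp_sx_{s+1}x_s^k$ for all $k<2d$. Together, $x$ and $x'$ take at most $2d$ values. By the Vandermonde determinant, the two parameters agree on the measures
$$\sum_sp_s\delta_{x_s}\qquad\text{and}\qquad\sum_sp_sx_{s+1}\delta_{x_s}.$$
These determine the set of entries, the weight of each entry, and its successor. Since the entries are distinct, they determine $\theta$ up to a shift.

*(iii) Uniform model, one more entry.* Take $\Delta=\sum_tx_{t+1}\,\partial/\partial x_t$. Then $\Delta M_f=M_g$ with $g=\sum_jz_{j+1}\partial_jf\in\mathcal P_{m+1,r}$. Write $x_t=\sum_\xi y_\xi\xi^t$, where $\xi$ ranges over the $d$-th roots of unity. Since $\Delta y_\xi=\xi y_\xi$,
$$\Delta^kM_{z_0^3}=\sum_{\xi_1\xi_2\xi_3=1}(\xi_1+\xi_2+\xi_3)^k\,y_{\xi_1}y_{\xi_2}y_{\xi_3}.$$
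Three unit complex numbers with product $1$ and sum $u$ are the roots of $X^3-uX^2+\bar uX-1$. Distinct unordered triples therefore have distinct sums. By the Vandermonde determinant, $x$ and $x'$ agree on every product $y_{\xi_1}y_{\xi_2}y_{\xi_3}$ with $\xi_1\xi_2\xi_3=1$. They also agree on $y_1=M_{z_0}$.

We finish by the classical inversion of the bispectrum (see [17]). The ratio $\chi(\xi)=y'_\xi/y_\xi$ satisfies $\chi(1)=1$, and $\chi(\xi_1)\chi(\xi_2)\chi(\xi_3)=1$ whenever $\xi_1\xi_2\xi_3=1$. It is thus a character, so $\chi(\xi)=\xi^k$ and $x'_t=x_{t+k}$ for some $k$.

*(iv) Uniform model, one more order.* Take $\Delta=\sum_tx_t^2\,\partial/\partial x_t$. Then $\Delta M_f=M_g$ with $g=\sum_jz_j^2\partial_jf\in\mathcal P_{m,r+1}$. The flow of $\Delta$ is $x_t(u)=1/(v_t-u)$, where $v_t=1/x_t$. Consequently, near $u=0$,
$$\sum_{k\ge0}\frac{u^k}{k!}\Delta^kM_{z_0^2z_1}=\frac1d\sum_s\frac1{(v_s-u)^2(v_{s+1}-u)}.$$
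This rational function has a denominator of degree at most $2d$ and a numerator of smaller degree. Its first $4d$ Taylor coefficients determine it among such functions, so it is the same for $x$ and $x'$. Its poles are the $v_s$, and the coefficient of the double pole at $v_s$ is $1/(d(v_{s+1}-v_s))$. We again obtain every entry and its successor. ∎

For the lower bound, we need to know that a failure of identification affects $x$, and not only $p$.

**Lemma A.5.** *For generic $x$, the functionals $a_0,\dots,a_{d-1}$ have rank $\min\{d,\binom{m+r}{m}\}$ on $\mathcal P_{m,r}$.*

*Proof.* As $x_0=\lambda\to\infty$, we have $\lambda^{-r}a_{-j}\to[z_j^r]$ for $0\le j<m$. Let $V$ be the span of the other monomials. The functionals $a_1,\dots,a_{d-m}$ do not involve $x_0$, and by Lemma A.1 they have rank $\min\{d-m,\dim V\}$ on $V$. Adding the two ranks gives the lower bound, and the upper bound is immediate. ∎

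*Proof of Proposition 3.4.* Here $p$ is normalized, and $M$ denotes the vector of monomial moments.

*Part 1.* Let $H_k$ be the probabilists' Hermite polynomials. The statistic $\prod_j\sigma^{\alpha_j}H_{\alpha_j}(Y_j/\sigma)$ has mean $M_{z^\alpha}(\theta)$ and variance $O(\sigma^{2|\alpha|})$. Averaging over the reads gives an estimate with $\|\widehat M-M(\theta)\|=O_P(\sigma^r/\sqrt n)$.

Each coordinate of $\theta$ has a monic minimal polynomial over $\mathbb C(M)$. Fix expressions for its coefficients as rational functions of $M$. At a generic $\theta$, the denominators are nonzero and the roots are simple. The roots are then holomorphic functions of the moment vector near $M(\theta)$.

Substitute $\widehat M$, and list all vectors obtained by choosing one root for each coordinate. This list has bounded size. Its members are within $O_P(\sigma^r/\sqrt n)$ of the corresponding members of the exact list, which contains $\theta$.

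If $(m,r)$ is identifying, return the real part of the member whose moments are closest to $\widehat M$. Each member of the exact list is either a shift of $\theta$ or has moments different from $M(\theta)$. The list is finite, so with probability tending to one the selected member corresponds to a shift of $\theta$.

*Part 2.* Take a generic real $\theta$ in the given open set. The Jacobian has constant rank near $\theta$ and a nonzero kernel.

Some kernel vector has a nonzero $x$-component. This is immediate in the uniform model. In the free model, Lemma A.5 leaves two cases. If the $a_s$ are independent, every nonzero kernel vector has this property. If they span $\mathcal P_{m,r}^*$, every $x$-direction extends to a kernel vector. Kernel vectors preserve $\sum_sp_s$, since this sum is one of the moments. The real constant rank theorem therefore gives a curve of admissible parameters through $\theta$ along which $M$ is constant and $x$ is not.

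Let $\mu$ and $\nu$ be the laws of $w_S$ at two points of this curve. Translate both so that $\nu$ has mean zero, and let $R$ bound the norms of their support points. The density of $Y/\sigma$ relative to the standard Gaussian is
$$L_\mu(y)=\int\exp\Big(\frac{\langle y,w\rangle}{\sigma}-\frac{\|w\|^2}{2\sigma^2}\Big)\,d\mu(w).$$
Jensen's inequality gives $L_\nu\ge e^{-R^2/2}$. The moments agree up to order $r$, so the $\chi^2$-divergence for one read is at most
$$e^{R^2/2}\iint e^{\langle w,w'\rangle/\sigma^2}\,d(\mu-\nu)^{\otimes2}
=e^{R^2/2}\sum_{k>r}\frac{\big\|\int w^{\otimes k}\,d(\mu-\nu)\big\|^2}{k!\,\sigma^{2k}}
\le\frac{4e^{3R^2/2}}{\sigma^{2r+2}}.$$
The Kullback–Leibler divergence for $n$ reads is at most $n$ times this quantity. By Pinsker's inequality, the total variation distance tends to zero when $n=o(\sigma^{2r+2})$.

Suppose that a list estimator of size $B$ were consistent on the open set. Choose $B+1$ points of the curve in this set whose signals are pairwise not shifts of each other. Under any one of these parameters, the list would approximate all $B+1$ signals with probability tending to one. This is impossible. ∎

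*Proof of Corollary 3.5.* In the uniform model, a pair that passes the count is list-identifying by Theorem 3.1. In the free model, a pair $(m,r)$ that passes has $r\ge2$, and Pascal's rule gives
$$\binom{m+1+r}{m+1}=\binom{m+r}{m}+\binom{m+r}{r-1}\ge2d+m,$$
$$\binom{m+r+1}{m}=\binom{m+r}{m}+\binom{m+r}{m-1}\ge2d+m.$$
By Theorem 3.2, increasing either $m$ or $r$ by one makes the pair list-identifying. In both models, Theorem 3.3 gives an identifying pair after one more increase. Pairs that fail the count are not list-identifying, so Proposition 3.4 yields the stated upper and lower bounds. ∎

### A.2 Notation and Symbols

**Table 2:** Main symbols.

| Symbol | Description |
|---|---|
| $d,\ m$ | Signal length and read length |
| $n,\ \sigma$ | Number of reads and noise level |
| $r$ | Highest order of moments |
| $w_s,\ p_s$ | Window at position $s$ and its probability |
| $\mathcal P_{m,r}$ | Polynomials of degree at most $r$ in $m$ variables |
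| $M_f$ | Moment associated with the polynomial $f$ |
| $a_s,\ e_t$ | Jacobian columns for $p_s$ and $x_t$ |
| $[z^\alpha]$ | Coefficient functional of the monomial $z^\alpha$ |
| $m_0(r),\ r_0(m)$ | Least read length and least order passing the count |
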